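\documentclass[12pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\td}{\operatorname{td}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bT}{\mathbf{T}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\newtheorem{defn}{Definition}

\begin{document}

\title{Sharp Bounds for Blockwise Primal Recovery\\ in Optimization Problems with Gauge Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Yamanaka and Yamashita showed that, under suitable conditions, a solution of a convex gauge optimization problem can be rebuilt block by block from a Karush-Kuhn-Tucker point of its dual. With $r$ coupling constraints, their formula uses the $r$ dual variables and $r+1$ further numbers for each block. We study how much information is needed, for finite-valued functions and semialgebraic recovery rules that see the data of one block only. We prove that $\lfloor (r+2)^2/4\rfloor$ numbers shared by all blocks suffice to recover the least-norm optimal solution, and that fewer do not. If any optimal solution is acceptable and $r\ge2$, then $\lfloor (r+1)^2/4\rfloor+1$ numbers are still necessary, even when the gauges are norms and the primal and dual solutions are unique. Finally, we find the exact trade-off for general convex functions: if each block also receives $q<r$ numbers of its own, then $(r-q)(r-q+1)/2+1$ shared numbers are necessary and sufficient.
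\end{abstract}

\section{Introduction}

We consider the \emph{gauge optimization} problem of Yamanaka and Yamashita~\cite{YY}, written in terms of its blocks $x_i\in\R^{n_i}$:
\begin{equation}\label{eq:P}
\begin{array}{rl}
\min & \sum_{i=1}^m \bigl(c_i^Tx_i+d_i\,g_i(x_i)\bigr)\\[1mm]
\mathrm{s.t.} & \sum_{i=1}^m A_ix_i=b,\\[1mm]
 & \sum_{i=1}^m \bigl(H_ix_i+K_i\,g_i(x_i)\bigr)\le p,
\end{array}
\tag{P}
\end{equation}
where $b\in\R^k$, $p\in\R^\ell$, $d_i\ge0$, $K_i\in\R^\ell_+$, and each $g_i$ is a gauge, that is, a nonnegative, convex and positively homogeneous function. The blocks interact only through $r:=k+\ell\ge1$ constraints. The dual given in~\cite{YY} is
\begin{equation}\label{eq:D}
\begin{array}{rl}
\max & b^Tu-p^Tv\\
\mathrm{s.t.} & g_i^\circ(A_i^Tu-H_i^Tv-c_i)\le d_i+K_i^Tv,\quad i=1,\dots,m,\\
 & v\ge0,
\end{array}
\tag{D}
\end{equation}
where $g^\circ(y):=\sup\{x^Ty\mid g(x)\le1\}$. It has $r$ variables, however many and however large the blocks are.

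The primal recovery theorem~\cite[Theorem~6]{YY} returns from~\eqref{eq:D} to~\eqref{eq:P} by setting $x_i=\lambda_i\bar x_i$. Here $\lambda_i$ is a Karush-Kuhn-Tucker (KKT) multiplier of~\eqref{eq:D}, and $\bar x_i$ attains the supremum defining the $i$th polar. When this maximizer is not unique, it is selected by a subgradient $(U_i,V_i)\in\R^r$ from the KKT conditions. Thus block $i$ is computed from its own data, the $r$ \emph{shared} numbers $(u,v)$, and the $r+1$ \emph{private} numbers $(\lambda_i,U_i,V_i)$. The private numbers already specify the contribution of the block to every constraint. It is natural to ask whether they can be avoided, for instance by using a better dual with $O(r)$ variables.

That multipliers alone may fail to determine the blocks has long been known~\cite{BF}. For gauge duality, Friedlander and Mac\^edo~\cite{FM}, Aravkin et al.~\cite{ABDFM} and Fan et al.~\cite{FJSF} describe primal solutions by alignment conditions, which in general leave a subproblem to be solved. Regularization removes the ambiguity, but its exactness depends on the existence of a further multiplier~\cite{FT}. For recent work on approximate recovery, see~\cite{PBRB}.

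The closest earlier model is the coordination complexity of Cummings et al.~\cite{CLRRW}, in which a coordinator who knows the instance broadcasts one message. For bounded separable convex programs, they obtain nearly feasible and nearly optimal points from rounded multipliers of a regularized problem, one for each coupling constraint. They also give lower bounds for matching. We ask for an exact solution and, following Mount and Reiter~\cite{MR} and Hurwicz~\cite{H}, measure messages by their dimension. We know of no earlier lower bound for this task that is superlinear in $r$.

In this paper, we show that the answer is quadratic in $r$. For finite-valued gauges, we construct a rule that recovers the least-norm solution of~\eqref{eq:P} from $\lfloor(r+2)^2/4\rfloor$ shared numbers and no private ones. We then prove that no semialgebraic rule does this with fewer. Accepting an arbitrary optimal solution saves at most $\lfloor r/2\rfloor$ numbers when $r\ge2$, even under all the hypotheses of~\cite[Theorem~6]{YY}. For the general convex problems of~\cite[Section~4]{YY}, again with finite values and semialgebraic rules, the optimal count is $r(r+1)/2+1$. Hence positive homogeneity asymptotically halves the cost of recovery. In the general case we also determine the exact trade-off between shared and private numbers.

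The upper bounds adapt facial reduction~\cite{BW}, whose successive normals resemble the hierarchic prices of equilibrium theory~\cite{Fl}. The lower bounds use chains of tangent convex sets, an idea familiar from examples of high singularity degree~\cite{S}.

Section~\ref{sec:rules} defines recovery rules and proves two basic lemmas. Section~\ref{sec:gauge} treats gauge problems. Section~\ref{sec:convex} treats general convex problems and recovery from a prescribed KKT point. Section~\ref{sec:concl} states what remains open.

Throughout, $\|\cdot\|$ is the Euclidean norm, $E_n$ is the identity matrix, and $\ri$ denotes relative interior. For $x=(\xi,\tau)\in\R^{n-1}\times\R$, we put
\[
\gamma(x):=\max\{\|\xi\|,|\tau|\},\qquad \Lambda:=\{x\mid \|\xi\|\le\tau\},\qquad e:=(0,\dots,0,1)^T,
\]
where $n\ge1$ is clear from the context. The function $\gamma$ is a norm, and $\gamma(x)-\tau\ge0$ with equality exactly on $\Lambda$. For $0\ne\xi\in\R^n$, $n\ge2$, we let $\Omega(\xi)$ be an $n\times(n-1)$ matrix whose columns form an orthonormal basis of $\xi^\perp$, chosen semialgebraically in $\xi$. Standard facts on semialgebraic sets can be found in~\cite{BCR}.

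\section{Recovery rules and their properties}\label{sec:rules}

We write $(\mathrm{P}_F)$ for problem~\eqref{eq:P} when the $g_i$ are allowed to be arbitrary nonnegative convex functions. For both problems, we impose the following assumption from now on.

\begin{asm}\label{asm}
Every $g_i$ is finite on $\R^{n_i}$, all $d_i$ and $K_i$ are nonnegative, and the problem has an optimal solution.
\end{asm}

The optimal set is then closed and convex, so it has a unique point of least Euclidean norm. We call $\delta_i:=(c_i,d_i,A_i,H_i,K_i)$ the \emph{data} of block $i$.

\begin{defn}(Recovery rules)\label{def:rule}
Fix $k$, $\ell$ and an integer $q\ge0$. A rule with $q$ private numbers consists of a semialgebraic set $W$ and, for each $n$ and each admissible function $g$ on $\R^n$, a map
\[
(\delta,w,\pi)\longmapsto R_g(\delta,w,\pi)\in\R^n,\qquad w\in W,\quad \pi\in\R^q.
\]
Its size is $\dim W$. The rule is semialgebraic if $R_g$ is semialgebraic whenever $g$ is. It recovers an optimal solution (respectively, the least-norm solution) if every instance admits $w\in W$ and $\pi_1,\dots,\pi_m\in\R^q$ such that the vectors $x_i=R_{g_i}(\delta_i,w,\pi_i)$ form such a solution.
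\end{defn}

The messages $w$ and $\pi_i$ may depend on the whole instance in any way. By cell decomposition, a semialgebraic set of dimension $a\ge1$ has a semialgebraic injection into $\R^a$, so the size counts shared real numbers. Some regularity of $R_g$ is necessary, because otherwise one real number could encode many. Note that $(b,p)$ is not an input of $R_g$. Supplying it would lower the bounds below by at most $r$.

We first rewrite the problem as a sum of convex sets. Let
\[
C_i:=\{(x,y)\mid g_i(x)\le y\},\qquad
M_i(x,y):=(c_i^Tx+d_iy,\ A_ix,\ H_ix+K_iy)\in\R^{1+r}.
\]
The slack variables form block $0$, with $C_0:=\R^\ell_+$ and $M_0y:=(0,0,y)$. Put $\beta:=(\beta_0,b,p)$, where $\beta_0$ is the optimal value. Since $d_i$ and $K_i$ are nonnegative, $x$ is optimal if and only if it is the $x$-part of a solution of
\begin{equation}\label{eq:sum}
\sum_{i=0}^m M_iz_i=\beta,\qquad z_i\in C_i.
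\end{equation}

More generally, let $S_i$ be convex sets of vectors $z_i=(x_i,y_i)$, where either part may be absent, and let $B_i$ be linear maps into $\R^h$. Consider
\begin{equation}\label{eq:sel}
\min\ \sum_i\tfrac12\|x_i\|^2\quad\mathrm{s.t.}\quad \sum_iB_iz_i=\bar\beta,\quad z_i\in S_i .
\end{equation}
We need the following standard multiplier result.

\begin{lem}\label{lem:price}
Let $z^*$ solve~\eqref{eq:sel}, and suppose that $\bar\beta\in\ri Z$, where $Z:=\sum_iB_iS_i$. Then there is $\eta\in\operatorname{span}(Z-Z)$ such that, for every $i$, the problem
\begin{equation}\label{eq:local}
\min\ \{\tfrac12\|x\|^2-\eta^TB_iz\mid z=(x,y)\in S_i\}
\end{equation}
has a solution, and all its solutions satisfy $x=x_i^*$.
\end{lem}

\begin{proof}
The optimal value of~\eqref{eq:sel}, as a function $\psi$ of the right-hand side, is convex and finite on $Z$. By~\cite[Theorem~23.4]{R}, it has a subgradient $\eta$ at $\bar\beta$, which we may project onto $\operatorname{span}(Z-Z)$. For all $z_i\in S_i$,
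\[
\sum_i\tfrac12\|x_i\|^2\ge\psi\Bigl(\sum_iB_iz_i\Bigr)\ge\sum_i\tfrac12\|x_i^*\|^2+\eta^T\sum_iB_i(z_i-z_i^*).
\]
Varying one block at a time shows that $z_i^*$ solves~\eqref{eq:local}. The $x$-part of a solution is unique because $\|x\|^2$ is strictly convex.
\end{proof}

For lower bounds, we use instances in which the data of a block reveal nothing about its own solution.

\begin{defn}(Triangular families)
A family of instances indexed by $\theta\in\Theta_1\times\dots\times\Theta_t$, with nonempty semialgebraic sets $\Theta_j\subseteq\R^{n_j}$, is triangular if the following hold for $j=1,\dots,t$:
\begin{itemize}
\item[(a)] $g_j$ is a semialgebraic function independent of $\theta$;
\item[(b)] $\delta_j$ is a semialgebraic function of $\theta_1,\dots,\theta_{j-1}$;
\item[(c)] every optimal solution satisfies $x_j=\theta_j$.
\end{itemize}
\end{defn}

\begin{lem}\label{lem:tri}
Consider a triangular family, and put $\sigma:=\sum_{j=1}^t(\dim\Theta_j-q)$.
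\begin{itemize}
\item[(i)] A semialgebraic rule with $q$ private numbers that recovers an optimal solution on the family has size at least $\sigma$.
\item[(ii)] Let $0<\varepsilon\le1$. Suppose that arbitrary maps $R_g$ produce a point within distance $\varepsilon$ of an optimal solution on the family, with shared messages from a finite set $W$ and private messages from a set of at most $\varepsilon^{-q}$ elements. Then $\#W\ge\kappa\varepsilon^{-\sigma}$, where $\kappa>0$ depends only on the family.
\end{itemize}
\end{lem}

\begin{proof}
The recursion $\theta_j:=R_{g_j}(\delta_j(\theta_1,\dots,\theta_{j-1}),w,\pi_j)$ defines a semialgebraic map from a subset of $W\times\R^{qt}$ onto $\prod_j\Theta_j$. Such maps do not increase dimension, which proves~(i).

For~(ii), choose finite sets $\Theta_j'\subseteq\Theta_j$ with pairwise distances at least $3\varepsilon$ and with $\#\Theta_j'\ge\kappa_j\varepsilon^{-\dim\Theta_j}$, where $\kappa_j>0$ is independent of $\varepsilon$. This is possible because some projection of $\Theta_j$ onto $\dim\Theta_j$ coordinates has interior points. Run the same recursion, rounding each output to the nearest point of $\Theta_j'$. Every point of $\prod_j\Theta_j'$ is obtained from its messages. Hence $\#W\cdot\varepsilon^{-qt}\ge\prod_j\#\Theta_j'$.
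\end{proof}

In the proofs of Theorems~\ref{thm:lower}--\ref{thm:convex}, we construct instances with $r$ equality constraints $Ax=b$ and a multiplier $u$ whose entries are all negative. By a multiplier we mean that the objective is at least $\beta_0+u^T(Ax-b)$ at every $x$. Relaxing the last $\ell$ equalities to ``$\le$'' then leaves the optimal set unchanged, since a strict inequality makes the objective exceed $\beta_0$. Therefore these lower bounds hold for every split $r=k+\ell$, with $K_i=0$.

\section{Primal recovery for gauge optimization problems}\label{sec:gauge}

In this section, all $g_i$ are gauges, so the sets $C_i$ are convex cones.

\subsection{Recovery without private numbers}

If a sum of vectors of a cone lies in a face, then so does every summand. A single subspace can therefore tell all blocks where to search.

\begin{thm}(Recovery from a subspace)\label{thm:upper}
There is a semialgebraic rule of size $\lfloor(r+2)^2/4\rfloor$, with no private numbers, that recovers the least-norm solution of~\eqref{eq:P}.
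\end{thm}

\begin{proof}
Let $Z:=\sum_{i=0}^mM_iC_i$. This is a convex cone containing $0$, not necessarily closed. By~\cite[Theorem~18.2]{R}, it has a face $Z'$ with $\beta\in\ri Z'$. The face is a convex cone containing $0$, and $Z'=Z\cap L$ for $L:=\operatorname{span}Z'$. Optimality implies that $(\beta_0-\varepsilon,b,p)\notin Z$ for $\varepsilon>0$. Thus $\beta$ is not an interior point of $Z$, and $\dim L\le r$.

Put $S_i:=\{z\in C_i\mid M_iz\in L\}$. If $z_i\in C_i$ and $\sum_iM_iz_i\in Z'$, then every $M_iz_i$ belongs to $Z'$, and so $z_i\in S_i$. Consequently $\sum_iM_iS_i=Z'$, and every solution of~\eqref{eq:sum} lies in $\prod_iS_i$. Lemma~\ref{lem:price}, with $B_i=M_i$, gives $\eta\in L$ for which~\eqref{eq:local} yields block $i$ of the least-norm solution.

Take $w=(L,\eta)$, representing $L$ by its orthogonal projector. Let $R_g$ return the $x$-part of the solutions of~\eqref{eq:local}, or $0$ if there are none. This map is semialgebraic for semialgebraic $g$ by the Tarski--Seidenberg theorem. The pairs with $\dim L=s$ form a set of dimension $s(r+1-s)+s$, whose maximum over $0\le s\le r$ is $\lfloor(r+2)^2/4\rfloor$.
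\end{proof}

No constraint qualification was used, so the theorem applies even when~\eqref{eq:D} has no solution.

\subsection{A quadratic lower bound}

We next show that quadratic size is needed on instances that satisfy the hypotheses of~\cite[Theorem~6]{YY} and the sufficient condition stated after it.

\begin{thm}(Lower bound for any optimal solution)\label{thm:lower}
Let $0\le q\le r-2$. A semialgebraic rule with $q$ private numbers that recovers an optimal solution of~\eqref{eq:P} has size at least
\[
\left\lfloor\frac{(r-q+1)^2}{4}\right\rfloor+1 .
\]
This holds even on instances in which all $g_i$ are norms, all $d_i$ equal $1$, the primal and dual solutions are unique, and $A_i^Tu-H_i^Tv-c_i\ne0$ for all $i$ at the dual solution.
\end{thm}

\begin{proof}
Put $t:=\lfloor(r-q)/2\rfloor+1\ge2$, $n_1:=r$, and $n_j:=r+3-2j\ge1$ for $2\le j\le t$. Let $\Theta_1$ be the open negative orthant of $\R^r$, and let
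\[
\Theta_j:=\{(\xi,\|\xi\|)\mid 0\ne\xi\in\R^{n_j-1}\}\quad(1<j<t),\qquad \Theta_t:=\Lambda\subseteq\R^{n_t}.
\]
Writing $\theta_j=(\xi_j,\|\xi_j\|)$ for $1<j<t$, define matrices with orthonormal columns by
\[
A_1:=E_r,\qquad A_2:=\Omega(\theta_1),\qquad
A_{j+1}:=A_j\begin{bmatrix}\Omega(\xi_j)\\0\end{bmatrix}\quad(1<j<t).
\]
Consider the instance
\begin{equation}\label{eq:fam1}
\min\ \|x_1\|+\sum_{j=2}^t\bigl(\gamma(x_j)-e^Tx_j\bigr)\quad
\mathrm{s.t.}\quad\sum_{j=1}^tA_jx_j=\sum_{j=1}^tA_j\theta_j .
\end{equation}

Let $u:=\theta_1/\|\theta_1\|$. Since $A_j^Tu=0$ for $j\ge2$, every feasible point has $u^Tx_1=\|\theta_1\|$. Its objective value is therefore at least $\|\theta_1\|$, with equality exactly when $x_1=\theta_1$ and $x_j\in\Lambda$ for all $j\ge2$. The point $x=\theta$ attains this value, and $u$ is a multiplier with negative entries.

Let $x$ be optimal, let $1<j<t$, and suppose that $x_i=\theta_i$ for $i<j$. Multiplying $\sum_{i\ge j}A_i(x_i-\theta_i)=0$ by $A_j^T$ gives $x_j-\theta_j\in\xi_j^\perp\times\{0\}$. Hence $x_j=(\xi_j+\zeta,\|\xi_j\|)$ with $\zeta\perp\xi_j$, and $x_j\in\Lambda$ forces $\zeta=0$. Finally, $x_t=\theta_t$ because $A_t$ is injective. Thus $\theta$ is the unique optimal solution and the family is triangular. Lemma~\ref{lem:tri} gives the bound
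\[
1+\sum_{j=1}^t\bigl(r-q-2(j-1)\bigr)=1+\left\lfloor\frac{(r-q+1)^2}{4}\right\rfloor .
\]

Any dual solution $u'$ satisfies $\|u'\|\le1$ and, since there is no duality gap, $\theta_1^Tu'=\|\theta_1\|$. Hence $u'=u$. The vector $A_j^Tu-c_j$ equals $u$ for $j=1$ and $e$ for $j\ge2$, so it is nonzero.
\end{proof}

The theorem also limits what can be gained by solving several dual problems.

\begin{cor}
Let $r\ge2$. Suppose that a semialgebraic rule recovers an optimal solution of~\eqref{eq:P} from $N$ KKT points $(u,v,\lambda)$ of arbitrarily chosen problems of the form~\eqref{eq:D} with $r$ variables, where block $i$ reads $(u,v,\lambda_i)$ from each point. Then $N>r/6$.
\end{cor}

\begin{proof}
The rule has size at most $Nr$ and uses $N$ private numbers. The claim is clear if $N\ge r-1$. Otherwise Theorem~\ref{thm:lower} gives $4Nr>(r-N)^2$, and hence $N>(3-2\sqrt2)r>r/6$.
\end{proof}

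\subsection{Optimality for the least-norm solution}

We now prove that Theorem~\ref{thm:upper} cannot be improved by even one number. The idea is to use so many generic blocks that the shared message cannot be adapted to all of them. We express this by transcendence degrees.

Let $\F\subseteq\R$ be a countable field. For finite tuples $a,a'$ of real numbers, let $\td(a\mid a')$ be the transcendence degree of $\F(a,a')$ over $\F(a')$, and let $\td(a)$ be that of $\F(a)$ over $\F$. Subspaces are identified with their orthogonal projectors. We use
\[
\td(a,a'\mid a'')=\td(a\mid a'')+\td(a'\mid a,a''),\qquad
\td(a\mid a',a'')\le\td(a\mid a'').
\]
Moreover, if a nonempty semialgebraic set $S$ is defined over $\F(a')$, then
\begin{equation}\label{eq:td}
\max_{a\in S}\td(a\mid a')=\dim S .
\end{equation}
This follows from cell decomposition and the countability of $\F(a')$; see also~\cite[Section~1]{Pi}. A maximizer is called \emph{generic in $S$ over $a'$}. In particular, $\td(a\mid a')=0$ if $a$ is obtained from $a'$ by a semialgebraic map defined over $\F$.

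\begin{thm}(Exact size for the least-norm solution)\label{thm:exact}
Every semialgebraic rule with no private numbers that recovers the least-norm solution of~\eqref{eq:P} has size at least $\lfloor(r+2)^2/4\rfloor$. This holds even if every $g_i$ is the norm $\gamma$ on a space of dimension at most $r+1$.
\end{thm}

\begin{proof}
Put $s:=\lfloor(r+2)/2\rfloor$, $t:=r+1-s\ge1$ and $N:=st+s=\lfloor(r+2)^2/4\rfloor$. Suppose that such a rule has $\dim W\le N-1$. Choose a countable field $\F$ over which $W$ and the finitely many relevant maps $R_\gamma$ are defined.

\medskip\noindent
\emph{Step 1: the blocks.}
Write $z=(z_0,z')\in\R\times\R^r$. Consider the flags
\[
\R^{1+r}=L_0\supset L_1\supset\dots\supset L_t=:L,\qquad \dim L_j=r+1-j,
\]
in which $L_1=\{z\mid z_0=u^Tz'\}$ for some $u$ with negative entries. Choose a generic such flag $\bL=(L_1,\dots,L_t)$. We denote its initial segments by $\bL_{<j}$ and $\bL_{\le j}$. Then $\dim L=s$ and
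\begin{equation}\label{eq:flag}
\td(\bL)=\sum_{j=1}^t(r+1-j)=st+\sum_{j=1}^t(t-j).
\end{equation}
Let $\phi_1(z):=z_0-u^Tz'$. For $j\ge2$, let $\phi_j$ be the inner product with the unit vector of $L_{j-1}\cap L_j^\perp$ whose first nonzero entry is positive.

Put $\mu_j:=\dim L_{j-1}=s+t-j+1$. Let $\mathcal T_j$ be the set of linear isomorphisms $T\colon\R^{\mu_j}\to L_{j-1}$, which has dimension $\mu_j^2$. Each $T\in\mathcal T_j$ defines a block of \emph{level $j$}, with constraint term $(Tx)'$ and objective term
\[
(Tx)_0-e^Tx+\gamma(x).
\]
We write $R(T,w)$ for the output of the rule on this block.

For $0\ne\rho\in L_j$, let $\mathcal T_j(\rho)$ consist of those $T\in\mathcal T_j$ for which there are $\alpha\in(0,1)$ and a unit vector $\omega\in\R^{\mu_j-1}$ with
\begin{equation}\label{eq:tangent}
\phi_j(T(\xi,\tau))=\alpha(\tau-\omega^T\xi)\ \text{ for all }(\xi,\tau),\qquad T(\omega,1)=\rho .
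\end{equation}
Thus the cone $T\Lambda$ touches $L_j$ along the ray of $\rho$. The map $T$ and the tuple $\bL_{\le j}$ determine $\alpha$, $\omega$ and $\rho$, and we write $\omega_T$ and $\rho_T$ for the last two. There are $\mu_j-1$ parameters in $(\alpha,\omega)$. For each choice, the isomorphisms satisfying~\eqref{eq:tangent} form a nonempty open subset of an affine space of dimension $(\mu_j-1)^2$. Hence
\begin{equation}\label{eq:fiber}
\dim\mathcal T_j(\rho)=\mu_j^2-\mu_j,\qquad
\dim\bigcup_{0\ne\rho\in L}\mathcal T_j(\rho)=\mu_j^2-\mu_j+s=:f_j .
\end{equation}

Choose $\eta$ generic in $L$ over $\bL$. For each $j$, choose $N$ maps from the $f_j$-dimensional set $\bigcup\{\mathcal T_j(\rho)\mid\rho\in L,\ \eta^T\rho>0\}$, each generic over all earlier choices. Let $\bT$ be the tuple of all these maps, and let $\bT_j$ be the part of level $j$. We have $\td(\eta,\bT\mid\bL)=s+N\sum_jf_j$. Over $\bL$, the vector $\eta$ contributes at most $s$ and each map of level $j$ at most $f_j$. Therefore
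\begin{equation}\label{eq:indep}
\td(\bT_j\mid\bL)=Nf_j,\qquad \td(\eta\mid\bL,\bT)=s .
\end{equation}
By~\eqref{eq:fiber}, each $\rho_T$ is generic in $L$ over the earlier choices. Since $N\ge s$, these vectors span $L$. Define
\begin{equation}\label{eq:star}
x_T^*:=\tfrac12(\eta^T\rho_T)(\omega_T,1)\ne0,\qquad
\beta:=\sum_{T\in\bT}Tx_T^*=\tfrac12\sum_{T\in\bT}(\eta^T\rho_T)\rho_T\in L .
\end{equation}

Let $I$ be the instance with blocks $\bT$ and right-hand side $b:=\beta'$. For $0<\varepsilon<1$, let $I_\varepsilon$ be obtained from $I$ by adding, for each $T\in\bT$, a block of the same level given by
\[
T^\varepsilon(\xi,\tau):=T((1-\varepsilon)\xi,\tau).
\]

\medskip\noindent
\emph{Step 2: the least-norm solutions.}
At a feasible point, the objective equals $u^Tb$ plus the sum over all blocks of the reduced costs $\phi_1(Tx)+\gamma(x)-\tau$, where $x=(\xi,\tau)$. At levels $j\ge2$, the reduced cost is $\gamma(x)-\tau$, which is nonnegative and vanishes exactly on $\Lambda$. At level $1$, it is
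\[
\alpha\bigl(\gamma(x)-(1-\varepsilon)\omega^T\xi\bigr)+(1-\alpha)\bigl(\gamma(x)-\tau\bigr)\ge0,
\]
with $\varepsilon=0$ for an original block. It vanishes exactly on the ray $\R_+(\omega,1)$ for an original block, and only at $0$ for an added block. The point $x^*$, extended by zeros, is feasible and has zero reduced costs. Hence $u$ is a multiplier, and the optimal solutions are the feasible points with zero reduced costs.

At an optimal solution, the sum of the images $Tx_T$ over all blocks lies in $L_1$ and has constraint part $b$, so it equals $\beta$. Let $j\ge2$, and suppose that the images of all blocks of lower level lie in $L$. The functional $\phi_j$ vanishes on these images, on those of higher level, and on $\beta$. By~\eqref{eq:tangent}, it is nonnegative on each image of level $j$, so it vanishes on these too. This puts every original block of level $j$ on its ray $\R_+(\omega_T,1)$ and every added block of level $j$ at $0$. Their images then lie in $L$, and induction covers all levels.

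Finally, $x_T^*$ minimizes $\frac12\|x\|^2-\eta^TTx$ on its ray, while $\sum_T\eta^TTx_T=\eta^T\beta$ on the optimal set. Thus $x^*$ is the least-norm solution of $I$, and its extension by zeros is that of $I_\varepsilon$.

\medskip\noindent
\emph{Step 3: what a message leaves undetermined.}
Let
\[
W^*:=\{w\in W\mid R(T,w)=x_T^*\text{ for all }T\in\bT\}.
\]
Fix $w\in W^*$, and put $a_j:=\td(L_j\mid w,\bL_{<j})$. Since $\td(w)\le N-1$, equation~\eqref{eq:indep} gives $\td(\bT_j\mid w,\bL)>N(f_j-1)$. Hence some $T\in\bT_j$ has $\td(T\mid w,\bL)=f_j$. Fix such a $T$, and put $\rho:=\rho_T$. By~\eqref{eq:fiber},
\begin{equation}\label{eq:rho}
\td(\rho\mid w,\bL)=s,\qquad \td(T\mid\rho,w,\bL)=\mu_j^2-\mu_j .
\end{equation}
The second equality remains true with $\bL_{\le j}$ in place of $\bL$, because $\mathcal T_j(\rho)$ is defined over $\F(\rho,\bL_{\le j})$.

The output $R(T,w)$ is a positive multiple of $(\omega_T,1)$. So $T$ and $w$ determine the subspace $L_j=T\{(\xi,\tau)\mid\tau=\omega_T^T\xi\}$ and the vector $\rho$. It follows that
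\begin{equation}\label{eq:chain}
\mu_j^2\ \ge\ \td(T\mid w,\bL_{<j})
\ =\ a_j+\td(\rho\mid w,\bL_{\le j})+\mu_j^2-\mu_j .
\end{equation}
Together with~\eqref{eq:rho}, this gives $a_j\le\mu_j-s=t-j+1$. Call $j$ \emph{exceptional} if $a_j=t-j+1$. In that case,
\begin{equation}\label{eq:exc}
\td(T\mid w,\bL_{<j})=\mu_j^2,\qquad \td(\rho\mid w,\bL_{\le j})=s .
\end{equation}

We claim that at most one level is exceptional. Suppose that $j$ is exceptional. By~\eqref{eq:exc}, the polynomials over $\F(w,\bL_{\le j})$ that vanish at $\rho$ define a complex variety of dimension $s$. By~\eqref{eq:rho}, the coordinates of $\rho$ in a basis of $L$ with entries in $\F(\bL)$ are algebraically independent over $\F(w,\bL)$. Hence all these polynomials vanish on $L$. A variety of dimension $s$ contains only finitely many $s$-dimensional linear subspaces, since each is an irreducible component. Therefore $\td(L\mid w,\bL_{\le j})=0$ by~\eqref{eq:td}. For $i>j$, the subspace $L_i$ is a hyperplane of $L_{i-1}$ containing $L$, and such hyperplanes form a set of dimension $t-i$. Thus $a_i\le t-i$, which proves the claim.

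We conclude that
\begin{equation}\label{eq:left}
\td(\bL\mid w)=\sum_{j=1}^ta_j\le1+\sum_{j=1}^t(t-j),
\end{equation}
and that equality requires an exceptional level.

\medskip\noindent
\emph{Step 4: the contradiction.}
The tuples $w$ and $\bT$ determine $x^*$ and hence $\beta$. As the $\rho_T$ span $L$, the linear map $\eta\mapsto\beta$ in~\eqref{eq:star} is invertible on $L$. So $(w,\bL,\bT)$ determines $\eta$, and~\eqref{eq:indep} yields
\[
\td(w\mid\bL)\ge\td(w\mid\bL,\bT)=\td(w,\eta\mid\bL,\bT)=s+\td(w\mid\bL,\bT,\eta).
\]
Combining this with~\eqref{eq:flag} and~\eqref{eq:left}, we obtain
\[
N-1\ge\td(w)=\td(\bL)-\td(\bL\mid w)+\td(w\mid\bL)\ge N-1+\td(w\mid\bL,\bT,\eta).
\]
Consequently every $w\in W^*$ has an exceptional level and is algebraic over the countable field $\F(\bL,\bT,\eta)$. The semialgebraic set $W^*$ is thus countable, and hence finite.

By Step~2, a successful message for $I_\varepsilon$ belongs to $W^*$ and produces $0$ on every added block. Since $W^*$ is finite, a single $w\in W^*$ does so along a sequence $\varepsilon\to0$. Take its exceptional level $j$ and the map $T$ in~\eqref{eq:exc}. The set
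\[
\{\tilde T\in\mathcal T_j\mid R(\tilde T,w)\ne0\}
\]
contains $T$. Its boundary in $\mathcal T_j$ is defined over $\F(w,\bL_{<j})$ and has dimension less than $\mu_j^2$. By~\eqref{eq:td} and~\eqref{eq:exc}, $T$ is not on this boundary, so it is an interior point. Hence $R(T^\varepsilon,w)\ne0$ for all small $\varepsilon$, a contradiction.
\end{proof}

\section{Primal recovery for general convex optimization}\label{sec:convex}

In~\cite[Section~4]{YY}, problem $(\mathrm{P}_F)$ is converted into a gauge problem by perspective functions. The conversion adds one equality constraint for each block, so Theorem~\ref{thm:upper} would give a size that grows with $m$. We show that the optimal size is independent of $m$, but asymptotically twice as large as for gauges.

\subsection{The trade-off between shared and private numbers}

Without homogeneity, we replace the subspace by a sequence of normals. For $h\ge1$, let $W_h$ be the set of tuples $w=(\nu_1,\dots,\nu_t,\eta)$ of vectors in $\R^h$, where $0\le t\le h$, the $\nu_j$ are orthonormal, and $\eta$ is orthogonal to all of them. Padding the list of normals with zero vectors makes $W_h$ a semialgebraic set.

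For a convex set $S$ and a linear map $B$ into $\R^h$, put
\[
S^0:=S,\qquad S^j:=\operatorname{argmin}\{\nu_j^TBz\mid z\in S^{j-1}\}.
\]
Let $X(S,B,w)$ be the $x$-part of the minimizers of $\frac12\|x\|^2-\eta^TBz$ over $z=(x,y)\in S^t$, or $0$ if there are none.

\begin{lem}\label{lem:lex}
We have $\dim W_h=h(h-1)/2+1$. If $z^*$ solves~\eqref{eq:sel}, then there is $w\in W_h$ such that $x_i^*=X(S_i,B_i,w)$ for all $i$.
\end{lem}

\begin{proof}
With $a:=h-t$, the tuples having $t$ normals form a set of dimension
\[
\sum_{j=1}^t(h-j)+a=\frac{h(h-1)}2-\frac{a(a-1)}2+a .
\]
The maximum is attained at $a=1$, which proves the first claim.

Put $Z^j:=\sum_iB_iS_i^j$. We choose the normals so that $z_i^*\in S_i^j$ for all $i$ and $Z^j\subseteq\bar\beta+\{\nu_1,\dots,\nu_j\}^\perp$. Both properties hold for $j=0$. If $\bar\beta$ is interior to $Z^j$ in this affine space, we stop and set $t:=j$. Otherwise there is a unit vector $\nu_{j+1}$, orthogonal to the earlier normals, such that $\bar\beta$ minimizes $z\mapsto\nu_{j+1}^Tz$ on $Z^j$. Varying one summand at a time shows that $z_i^*\in S_i^{j+1}$, and both properties persist. The process stops for some $t\le h$. Lemma~\ref{lem:price}, applied to the sets $S_i^t$, supplies $\eta$.
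\end{proof}

Sending each block its contribution to all $r$ constraints makes a shared message unnecessary. This is the classical decomposition by resource allocation~\cite{KL}. The next theorem shows that it is optimal to allocate $q$ constraints in this way and to apply Lemma~\ref{lem:lex} to the rest.

\begin{thm}(Exact trade-off)\label{thm:convex}
Let $0\le q<r$. The least size of a semialgebraic rule with $q$ private numbers that recovers an optimal solution of $(\mathrm{P}_F)$ is
\[
\frac{(r-q)(r-q+1)}2+1 .
\]
The least size for recovering the least-norm solution is the same.
\end{thm}

\begin{proof}
Let $z^*$ be a solution of~\eqref{eq:sum} whose $x$-part is the least-norm solution. Let $B_i$ consist of the first $h:=r+1-q$ rows of $M_i$, and let $Q_i$ consist of the last $q$ rows. For $i=0,\dots,m$, put
\[
\pi_i:=Q_iz_i^*,\qquad S_i:=\{z\in C_i\mid Q_iz=\pi_i\},
\]
and let $\bar\beta$ consist of the first $h$ entries of $\beta$. Every feasible point of~\eqref{eq:sel} then satisfies~\eqref{eq:sum}, so $z^*$ solves~\eqref{eq:sel}. By Lemma~\ref{lem:lex}, the maps $X(S_i,B_i,w)$ form a rule of the stated size that recovers the least-norm solution. The rule is semialgebraic by the Tarski--Seidenberg theorem.

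For the lower bound, put $t:=r-q+1\ge2$, $n_1:=r$, and $n_j:=r+2-j$ for $2\le j\le t$. Let $\Theta_1$ be the open negative orthant of $\R^r$. Let $\Theta_j$ be the unit sphere of $\R^{n_j}$ for $1<j<t$, and let $\Theta_t$ be the unit ball of $\R^{q+1}$. Set
\begin{equation}\label{eq:A2}
A_1=A_2:=E_r,\qquad A_{j+1}:=A_j\Omega(\theta_j)\quad(1<j<t).
\end{equation}
With $u:=\theta_1$ and $b:=\sum_jA_j\theta_j$, consider
\begin{equation}\label{eq:fam2}
\min\ \tfrac12\|x_1\|^2+\sum_{j=2}^t\bigl(u^TA_jx_j+\max\{\|x_j\|-1,0\}\bigr)\quad
\mathrm{s.t.}\quad\sum_{j=1}^tA_jx_j=b .
\end{equation}
The objective can be rewritten as
\[
u^T\sum_{j=1}^tA_jx_j-\tfrac12\|u\|^2+\tfrac12\|x_1-u\|^2+\sum_{j=2}^t\max\{\|x_j\|-1,0\}.
\]
Since $x=\theta$ is feasible, $u$ is a multiplier, and a feasible point is optimal exactly when $x_1=\theta_1$ and $\|x_j\|\le1$ for $j\ge2$.

Let $x$ be optimal, let $1<j<t$, and suppose that $x_i=\theta_i$ for $i<j$. Multiplying the constraint by $A_j^T$ gives $x_j-\theta_j\perp\theta_j$. As $\|x_j\|\le1=\|\theta_j\|$, we get $x_j=\theta_j$. Injectivity of $A_t$ then gives $x_t=\theta_t$. The family is triangular, and Lemma~\ref{lem:tri} bounds the size from below by
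\[
(r-q)+\sum_{j=2}^{t-1}(r+1-j-q)+1=\frac{(r-q)(r-q+1)}2+1 .\qedhere
\]
\end{proof}

The lower bounds from triangular families also hold in a form that needs no regularity of the rule.

\begin{cor}(Finite precision)
Let $r$ and $q$ be as in Theorem~\ref{thm:lower} or Theorem~\ref{thm:convex}, and let $\sigma$ be the bound stated there. Suppose that arbitrary maps $R_g$ produce a point within distance $\varepsilon\le1$ of an optimal solution on every instance of the corresponding problem, using at most $q\log_2(1/\varepsilon)$ private bits per block. Then the shared message needs at least $\sigma\log_2(1/\varepsilon)-O(1)$ bits, where the constant depends only on $r$.
\end{cor}

\begin{proof}
Apply Lemma~\ref{lem:tri}(ii) to the family~\eqref{eq:fam1} or~\eqref{eq:fam2}.
\end{proof}

This is consistent with~\cite{CLRRW}, where accuracy refers to the objective value and the constraint violation. Here it refers to the distance from a solution.

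\subsection{Recovery from a prescribed KKT point}

We finally return to the formula $x_i=\lambda_i\bar x_i$ of~\cite[Theorem~6]{YY}. Let $\ell=0$, and let the $g_i$ be gauges that vanish only at $0$. Put
\[
X_i(u):=\operatorname{argmax}\{(A_i^Tu-c_i)^Tx\mid g_i(x)\le1\},
\]
which is a nonempty compact convex set. A pair $(u,\lambda)$ is a KKT point of~\eqref{eq:D} if $u$ is feasible, $\lambda\ge0$, and
\[
\lambda_i\bigl(d_i-g_i^\circ(A_i^Tu-c_i)\bigr)=0\ \text{ for all }i,\qquad b\in\sum_i\lambda_iA_iX_i(u).
\]
We say that $x$ \emph{matches} $(u,\lambda)$ if $x_i\in\lambda_iX_i(u)$ for all $i$ and $\sum_iA_ix_i=b$. Such a point is optimal, because $c_i^Tx_i+d_ig_i(x_i)\le c_i^Tx_i+d_i\lambda_i=u^TA_ix_i$. In~\cite{YY}, it is selected by the $k$ private numbers $U_i$. The next result determines what can replace them.

\begin{thm}(Replacing the subgradients)
Let $\ell=0$ and $0\le q<k$, and consider gauges that vanish only at $0$. Allow $R_{g_i}$ to read $(u,\lambda_i)$ in addition to its messages. The least size of a semialgebraic rule with $q$ further private numbers that produces a matching point for every instance and every KKT point is
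\[
\frac{(k-q)(k-q-1)}2+1 .
\]
\end{thm}

\begin{proof}
Let $x^*$ be the matching point of least norm. Split $A_i$ into its first $k-q$ rows $B_i$ and its last $q$ rows $Q_i$, and send $\pi_i:=Q_ix_i^*$. Lemma~\ref{lem:lex}, with $h=k-q$ and $S_i:=\{x\in\lambda_iX_i(u)\mid Q_ix=\pi_i\}$, gives the upper bound.

For the lower bound, take $r=k$ and the sets $\Theta_j$ and matrices $A_j$ from the proof of Theorem~\ref{thm:convex}, for $2\le j\le t$ only. By~\eqref{eq:A2}, these matrices do not depend on $\theta_1$. Consider
\[
\min\ \sum_{j=2}^t\bigl(\gamma(\xi_j,\tau_j)-\tau_j\bigr)\quad
\mathrm{s.t.}\quad\sum_{j=2}^tA_j\xi_j=\sum_{j=2}^tA_j\theta_j .
\]
Here $X_j(0)=\{(\xi,1)\mid\|\xi\|\le1\}$, and $u=0$, $\lambda=(1,\dots,1)$ is a KKT point for every $\theta$. The induction used for~\eqref{eq:fam2} shows that the only matching point has blocks $(\theta_j,1)$. The recursion in the proof of Lemma~\ref{lem:tri}(i) therefore bounds the size from below by
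\[
\sum_{j=2}^t(\dim\Theta_j-q)=\frac{(k-q)(k-q-1)}2+1 .\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:concl}

We determined how far the information in the primal recovery theorem of Yamanaka and Yamashita can be reduced, for finite-valued functions and semialgebraic blockwise rules. The private numbers can be removed completely, but the $r$ dual variables must then be replaced by quadratically many shared numbers. For the least-norm solution, the exact count is $\lfloor(r+2)^2/4\rfloor$ for gauges and $r(r+1)/2+1$ for general convex functions. These are worst-case results, and the lower bounds rely on tangencies between the blocks.

Two questions remain open for gauges. If any optimal solution is acceptable and $r\ge2$, we have shown only that the least size without private numbers lies between $\lfloor(r+1)^2/4\rfloor+1$ and $\lfloor(r+2)^2/4\rfloor$. With $0<q\le r-2$ private numbers, Theorems~\ref{thm:lower} and~\ref{thm:convex} determine it only within a factor of two.

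\end{document}
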